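# THE WORST-CASE TRANSIENT OF LEAST SQUARES POLICY EVALUATION WITH A CONSTANT STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas, Borkar, and Nedić proved that λ-LSPE converges with stepsize 1, and that its deterministic part has a contraction modulus that falls to 0 as λ rises to 1. We determine how far this can be strengthened to a finite-time guarantee. Consider $s$ features, feature vectors of norm at most 1, discount factor $\alpha$, and horizon $H=1/(1-\alpha)$. Fix the stepsize $\gamma\in(0,1]$ and the regularization. For fixed $s$ and $\lambda<1$, as $\alpha\to1$, the largest factor by which the method can magnify its initial error is $H^{p+o(1)}$, where $p=\frac12\big(s+\frac{\gamma s}{1-\lambda}-1\big)$. In the same limit we find the worst-case time needed to undo the magnification, counted from when the data dominate the regularization. For $\gamma=1$ it is between $s/2$ and $s$ times $H\log H$, so increasing λ gains at most a factor of 2. For all $\lambda\in[0,1]$ and all large $H$, the worst-case magnification is $H^{\Theta(s/(1-\alpha\lambda))}$. It can occur with probability arbitrarily close to 1 under stationary on-policy sampling, with orthogonal features that represent the cost exactly. We also give a modified method that contracts on every trajectory.

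## 1. INTRODUCTION

In this paper, we study the early iterations of the λ-least squares policy evaluation method (λ-LSPE). We are given a finite-state Markov chain with transition costs $g(i,j)$ and discount factor $\alpha\in(0,1)$. Its cost-to-go $J(i)$ is to be approximated by $\phi(i)'r$, where $\phi(i)\in\Re^s$ is a feature vector. (A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_B^2=x'Bx$.)

We assume the following throughout:

(a) The chain is irreducible and aperiodic. Its steady-state distribution is $\pi$, and $D=\mathrm{diag}(\pi)$.

(b) The matrix $\Phi$ with rows $\phi(i)'$ has rank $s$, and $\|\phi(i)\|\le1$ for all $i$.

Given a trajectory $(i_0,i_1,\ldots)$, write $\phi_m=\phi(i_m)$. For $\lambda\in[0,1]$, the method is

$$r_{t+1}=r_t+\gamma B_t^{-1}(A_tr_t+b_t),\tag{1.1}$$

where

$$B_t=\delta I+G_t,\qquad G_t=\sum_{m=0}^t\phi_m\phi_m',\qquad z_m=\sum_{k=0}^m(\alpha\lambda)^{m-k}\phi_k,$$

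$$A_t=\sum_{m=0}^tz_m(\alpha\phi_{m+1}-\phi_m)',\qquad b_t=\sum_{m=0}^tz_mg(i_m,i_{m+1}).$$

The stepsize $\gamma\in(0,1]$ and the customary regularization $\delta>0$ are fixed throughout. The symbols $c$, $C$, $H_0$ denote positive constants that depend only on $\gamma$ and $\delta$, and may change from line to line. We also write

$$H=\frac1{1-\alpha},\qquad h=\frac1{1-\alpha\lambda},\qquad \rho=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}=1-\frac hH,$$

$$\beta=\gamma h,\qquad p=\frac{s(1+\beta)-1}2.$$

Note that $1\le h\le H$ and $\gamma sh/2\le p\le sh$.

Nedić and Bertsekas [NeB03] showed that, with probability 1, $B_t/t\to\Phi'D\Phi$, $A_t/t\to A$, and $b_t/t\to b$, with $A$ invertible. Bertsekas, Borkar, and Nedić [BBN03] proved that $I+(\Phi'D\Phi)^{-1}A$ has spectral radius at most $\rho$. They deduced that $r_t\to r^*=-A^{-1}b$ with probability 1 whenever $0<\gamma<2/(1+\rho)$. Yu and Bertsekas [YuB09] then showed that $r_t$ is within $O(1/t)$ of the LSTD estimate $-A_t^{-1}b_t$. The two methods therefore differ mainly in their early iterations. There λ-LSPE has been reported to be the steadier one, and to benefit from a good initial vector (see [BBN03], Section 5, and also [Ber15], Section 3.2).

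Little has been proved about these early iterations. Chandak, Borkar, and Dolhare [CBD21] give a concentration bound for diminishing stepsizes. It holds from a sufficiently late time on, and depends on the size of the iterate at that time, which they estimate by Gronwall's inequality. Instability of related iterations is known for singular systems (Wang and Bertsekas [WaB13]) and for off-policy data (Wang, Foster, and Kakade [WFK21], Perdomo et al. [PKB22]). Neither cause is present under our assumptions.

The difference $x_t$ between two runs of (1.1) on the same trajectory satisfies

$$x_{t+1}=Q_tx_t,\qquad Q_t=I+\gamma B_t^{-1}A_t.\tag{1.2}$$

Call a problem *noise-free* if $g(i,j)=\phi(i)'r^*-\alpha\phi(j)'r^*$. Then $J=\Phi r^*$ and $b_t=-A_tr^*$, so the error $r_t-r^*$ itself satisfies Eq. (1.2). We consider two worst-case quantities, the *overshoot* and the *settling time*:

$$W=\sup\frac{\|x_t\|}{\|x_0\|},\qquad S=\sup\big\{t-\tau\ \big|\ t\ge\tau,\ \|x_t\|>\|x_0\|\big\}.$$

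The suprema are over all problems with the given $s$ and $\alpha$, all trajectories, all $x_0\ne0$, and all $t$. Here $\tau$ is the first time at which $G_t\succeq\delta(\log H)I$. Thus $S$ counts only iterations made after the data dominate the regularization in every direction.

Our main results are as follows:

(1) For $H\ge H_0$, all $s$, and all $\lambda\in[0,1]$, we have $H^{csh}\le W\le H^{Csh}$. In particular, for $\lambda=\gamma=1$, where the deterministic iteration terminates in one step, $W=H^{\Theta(sH)}$.

(2) As $\rho\to1$ (for example, as $\alpha\to1$ with $\lambda<1$ fixed), we have, uniformly in $s$,

$$\log W\sim p\log H,\qquad S\sim\Big(\frac s2+\frac{s-1}{2\beta}\Big)H\log H.$$

For $\gamma=1$, the modulus $\rho$ suggests that a positive λ speeds up the method by the factor $h$. In this limit the settling time improves by at most a factor of 2.

(3) The transient can last much longer than the mixing time, on problems that LSTD has already solved exactly. Also, for fixed $\lambda<1$ and large $H$, the expected error can be exponential in $s$ while the mixing time stays bounded.

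(4) Moving the newest feature vector from the target into the Gram matrix gives a method that contracts with modulus $\rho$ on every trajectory. With probability 1 it stays within $O(1/t)$ of λ-LSPE with $\gamma=1$.

To our knowledge, (1) and (2) are the first matching upper and lower bounds on the transient of constant-stepsize λ-LSPE. They describe the worst case, and are consistent with the asymptotic results cited above. When $\rho$ is bounded away from 1, we determine $\log W$ only up to a constant factor, and we prove no lower bound on $S$.

The paper is organized as follows. Section 2 collects properties of $Q_t$. Section 3 proves an upper bound that holds on every trajectory, and Section 4 constructs trajectories that nearly attain it. Section 5 derives (1)–(3). Section 6 gives a comparison with TD(0) and proves (4).

## 2. PRELIMINARY ANALYSIS

Let $\theta=\alpha\lambda$. For a fixed $t$ and scalars $v_0,\ldots,v_{t+1}$, define

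$$u_{t+1}=v_{t+1},\qquad u_m=(\alpha-\theta)v_{m+1}+\theta u_{m+1},\quad m=t,\ldots,0.\tag{2.1}$$

Backward induction gives $u_m-v_m=\sum_{k=m}^t\theta^{k-m}(\alpha v_{k+1}-v_k)$. Hence, when $v_m=\phi_m'x$, interchanging the order of summation yields

$$(G_t+A_t)x=\sum_{m=0}^t\phi_mu_m.\tag{2.2}$$

The first lemma shows that the map from $v$ to $u$ contracts with modulus $\rho$, except for a term that comes from the end of the trajectory.

**Lemma 2.1:** For all scalars $v_0,\ldots,v_{t+1}$, we have
$$\sum_{m=0}^tu_m^2\le\rho^2\sum_{m=0}^tv_m^2+h\,v_{t+1}^2.$$

**Proof:** Since $\alpha-\theta=(1-\theta)\rho$, convexity gives $u_m^2\le(1-\theta)\rho^2v_{m+1}^2+\theta u_{m+1}^2$. Let $U=\sum_{m=0}^tu_m^2$. Adding over $m$, we obtain

$$U\le(1-\theta)\rho^2\sum_{m=1}^{t+1}v_m^2+\theta(U+v_{t+1}^2).$$

The result follows because $\rho^2+\theta/(1-\theta)\le h$. **Q.E.D.**

**Lemma 2.2:** For all $x\in\Re^s$, we have
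$$\|Q_tx\|_{B_t}^2\le\|x\|_{B_t}^2+\beta(\phi_{t+1}'x)^2-\frac{\beta(1+\rho)}H\|x\|_{G_t}^2.$$

**Proof:** By Eq. (2.2),

$$Q_tx=(1-\gamma)x+\gamma\tilde x,\qquad \tilde x=B_t^{-1}\Big(\delta x+\sum_{m=0}^t\phi_mu_m\Big).\tag{2.3}$$

The Cauchy–Schwarz inequality gives

$$\|\tilde x\|_{B_t}^2=\delta\tilde x'x+\sum_{m=0}^t(\phi_m'\tilde x)u_m\le\|\tilde x\|_{B_t}\Big(\delta\|x\|^2+\sum_{m=0}^tu_m^2\Big)^{1/2}.$$

By Lemma 2.1, it follows that

$$\|\tilde x\|_{B_t}^2\le\|x\|_{B_t}^2+h(\phi_{t+1}'x)^2-(1-\rho^2)\|x\|_{G_t}^2.$$

We conclude by using the convexity of $\|\cdot\|_{B_t}^2$ and the identity $\gamma(1-\rho^2)=\beta(1+\rho)/H$. **Q.E.D.**

For the lower bounds we use features with disjoint supports. Let $e_1,\ldots,e_s$ be the coordinate vectors. For a scalar sequence $a$, define

$$F_t(a)=\sum_{m=0}^t\Big(\sum_{k=0}^m\theta^{m-k}a_k\Big)(\alpha a_{m+1}-a_m).\tag{2.4}$$

**Lemma 2.3:**

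(a) If $a$ and $\bar a$ are nonnegative sequences with disjoint supports, then
$$F_t(a)\ge-\sum_{m=0}^ta_m^2,\qquad F_t(a+\bar a)\ge F_t(a)+F_t(\bar a).$$

(b) Suppose each $\phi_m$ is a nonnegative multiple of a coordinate vector. Then $B_t$ is diagonal and $Q_t$ has nonnegative entries. With $a_m=\phi_m'e_j$, we have
$$Q_t(j,j)=1+\frac{\gamma F_t(a)}{B_t(j,j)}\ge\frac{\delta}{B_t(j,j)}.$$

**Proof:** The coefficients in Eq. (2.1) are nonnegative. Taking $v=a$, we see that $F_t(a)+\sum_{m\le t}a_m^2=\sum_{m\le t}a_mu_m$ is a quadratic form in $a$ with nonnegative coefficients. This proves (a). Part (b) follows from $A_t(j,j)=F_t(a)$ and from Eq. (2.3) with $x=e_j$. **Q.E.D.**

## 3. UPPER BOUND ANALYSIS

We now add up the end terms of Lemma 2.2. We use a determinant potential, a device familiar from least squares estimation (Lai and Wei [LaW82]). The usual estimate grows like $s\log t$. We need one that is uniform in $t$, even in directions that the data have barely explored, where Lemma 2.2 provides almost no contraction.

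Let $G_{-1}=0$ and $B_{-1}=\delta I$, and let $\omega_t$ be the smallest eigenvalue of $G_t$. For $x\ne0$, define

$$y_k(x)=\frac{(\phi_k'x)^2}{\|x\|_{B_{k-1}}^2},\qquad f_k(x)=\frac{\|x\|_{G_{k-1}}^2}{\|x\|_{B_{k-1}}^2}.$$

We have $f_{k+1}(x)\ge f_k(x)$ and $f_{k+1}(x)\ge\omega_k/(\delta+\omega_k)$.

**Lemma 3.1:** Let $\epsilon>0$ and $K=1+2/(\epsilon\delta)$. For every trajectory, there are scalars $w_k\ge0$ such that $y_k(x)\le w_k+\epsilon f_k(x)$ for all $x\ne0$, and

$$\sum_{k=0}^tw_k\le(s-1)\log K+\log\min\{K,\,1+\omega_t/\delta\}+Cs,\qquad\forall\ t.$$

**Proof:** Define

$$\psi_k=B_{k-1}^{-1}\phi_k,\qquad\ell_k=\phi_k'\psi_k,\qquad\mu_k=\delta\|\psi_k\|^2,\qquad w_k=\max\{\ell_k-\epsilon/2,0\}+2\mu_k.$$

The first assertion is clear if $\phi_k=0$. Otherwise $w_k>0$, and we drop the index $k$ and the argument $x$. We have $\phi'x=\psi'G_{k-1}x+\delta\psi'x$ and $\|\psi\|_{G_{k-1}}^2=\ell-\mu$, so

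$$\sqrt y\le\sqrt{(\ell-\mu)f}+\sqrt{\mu(1-f)}.$$

By the Cauchy–Schwarz inequality,

$$y\le\Big(\frac{\ell-\mu}{w+\epsilon}+\frac\mu w\Big)\big((w+\epsilon)f+w(1-f)\big)=\frac{\ell+\epsilon\mu/w}{w+\epsilon}\,(w+\epsilon f).$$

The last fraction is at most 1, since $\mu/w\le1/2$ and $\ell\le w+\epsilon/2$. This proves the first assertion.

For the second, the Sherman–Morrison formula gives $\mu_k/(1+\ell_k)=\delta\,\mathrm{tr}(B_{k-1}^{-1}-B_k^{-1})$. Since $\ell_k\le1/\delta$, we obtain $\sum_k\mu_k\le s(1+1/\delta)$. Also,

$$\ell_k\le\log(1+\ell_k)+\ell_k^2\le\log(1+\ell_k)+\mu_k/\delta.$$

Hence, with $\mathcal K=\{k\le t\mid\ell_k>\epsilon/2\}$,

$$\sum_{k=0}^tw_k\le\sum_{k\in\mathcal K}\log(1+\ell_k)-\frac\epsilon2|\mathcal K|+Cs.$$

Let $\hat B_k=\delta I+\sum_{m\in\mathcal K,\,m\le k}\phi_m\phi_m'$. Since $\hat B_{k-1}\preceq B_{k-1}$, we have for $k\in\mathcal K$,

$$1+\ell_k\le1+\phi_k'\hat B_{k-1}^{-1}\phi_k=\det\hat B_k/\det\hat B_{k-1}.$$

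Let $\xi_1\le\cdots\le\xi_s$ be the eigenvalues of $\hat B_t-\delta I$. Their sum is at most $|\mathcal K|$, so

$$\sum_{k=0}^tw_k\le\sum_{i=1}^s\Big(\log(1+\xi_i/\delta)-\frac{\epsilon\xi_i}2\Big)+Cs.$$

Each term of the sum is at most $\log K$, because $1+\xi/\delta\le K(1+\epsilon\xi/2)$. The first term is also at most $\log(1+\omega_t/\delta)$, because $\xi_1\le\omega_t$. **Q.E.D.**

**Proposition 3.1:** For every trajectory, every $t\ge1$, and every $\eta\in(0,1]$,

$$\|x_t\|\le e^{Csh}\Big(\frac H\eta\Big)^p\exp\Big(-\frac{\beta(1+\rho-\eta)}{2H}\sum_{k=0}^{t-1}\frac{\omega_k}{\delta+\omega_k}\Big)\,\|x_0\|.$$

**Proof:** We may assume that $x_t\ne0$, so that $x_k\neq0$ for all $k\le t$. Let $V_k=\|x_k\|_{B_{k-1}}^2$. By Lemma 2.2,

$$\frac{V_{k+1}}{V_k}\le\big(1+y_k(x_k)\big)\Big(1+\beta y_{k+1}(x_k)-\frac{\beta(1+\rho)}Hf_{k+1}(x_k)\Big).$$

Apply Lemma 3.1 with $\epsilon=\eta\beta/\big((1+\beta)H\big)$. Using $\log(1+a)\le a$ and $f_k\le f_{k+1}$, we obtain

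$$\log\frac{V_{k+1}}{V_k}\le w_k+\beta w_{k+1}-\frac{\beta(1+\rho-\eta)}H\cdot\frac{\omega_k}{\delta+\omega_k}.$$

We add these inequalities over $k=0,\ldots,t-1$. By Lemma 3.1,

$$\sum_{k=0}^{t-1}w_k+\beta\sum_{k=1}^tw_k\le2p\log K+\log(1+\omega_{t-1}/\delta)+Csh.$$

On the other hand, $V_t/V_0\ge(1+\omega_{t-1}/\delta)\|x_t\|^2/\|x_0\|^2$, so the term $\log(1+\omega_{t-1}/\delta)$ cancels. The result follows because $p\le sh$, and because $\beta\ge\gamma$ implies $K\le CH/\eta$. **Q.E.D.**

## 4. LOWER BOUND ANALYSIS

The end term of Lemma 2.1 matters when the newest feature value is large compared with the earlier ones. All transitions are reused at every iteration, so its effect can compound. This is already visible with two states.

**Example 4.1:** Let $\lambda=\gamma=s=1$, $\phi(1)=1/4$, and $\phi(2)=1$. Let the chain start in steady state and switch states with probability $1/H$ at each step. By Eq. (2.3),

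$$Q_t=\frac{\delta+\phi_{t+1}\sum_{m\le t}\alpha^{t+1-m}\phi_m}{\delta+\sum_{m\le t}\phi_m^2}.$$

For large $H$, the following event has probability bounded away from 0: the trajectory begins with exactly $N$ visits to state 1, for some $N\in[H/400,H/200]$, followed by at least $\lceil N/16\rceil$ visits to state 2. On this event $Q_t\ge\alpha^N$ for $t\le N-2$. For $t=N-1+k$ with $0\le k<N/16$, we have

$$Q_t\ge\alpha^{2N}\,\frac{\delta+k+N/4}{\delta+k+N/16}\ge2\alpha^{2N},$$

provided $N\ge16\delta$. For large $H$, the product of these factors is at least $2^{N/16}\alpha^{2N^2}\ge e^{N/50}$. The magnification is thus exponential in $H$.

### The Construction

To match Prop. 3.1, we magnify the error in one coordinate, pass it to a coordinate that has not yet been used, and repeat. Choose integers $L$ and $N$ with

$$200\le L\le H/4,\qquad N\ge1,$$

and set

$$q=e^{1/L},\qquad T=\lceil\tfrac12L\log L\rceil,\qquad\sigma=q^{-T},\qquad M=L+T+3.$$

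Then $1/(2L)\le\sigma^2\le1/L$. With $e_0=0$, let *block* $j$, for $j=1,\ldots,s$, consist of the $M$ vectors

$$\underbrace{\sigma e_j}_{\text{seed}},\quad e_{j-1},\quad\underbrace{0,\ldots,0}_{L\text{ times}},\quad\underbrace{\sigma e_j,\ \sigma qe_j,\ \ldots,\ \sigma q^Te_j}_{\text{ramp}}.\tag{4.1}$$

The *list* consists of blocks $1,\ldots,s$, followed by $N$ copies of $e_s$. In the rest of this section, $\phi_0,\phi_1,\ldots$ begins with the list, and $x_0=e_1$.

By Lemma 2.3, all $Q_t$ and $x_t$ are nonnegative. We may therefore bound $x_{t+1}=Q_tx_t$ from below by dropping terms. Block $j$ starts at time $t_j=(j-1)M$. We denote by

$$Y_j=x_{t_j+L+2}(j),\qquad X_j=x_{jM-1}(j)$$

the $j$th coordinate of the error at the first and last times of the $j$th ramp.

**Lemma 4.1:** For $j=1,\ldots,s$, we have

$$X_j\ge e^{-Ch}L^{\kappa\beta/2}\,Y_j,\qquad\text{where }\ \kappa=\frac{1-2L/H}{1+2h/L}.$$

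**Proof:** Let $\nu=(\alpha q-1)/(1-\theta/q)$. We have $1/L-2/H\le\alpha q-1\le2/L$ and $1/h\le1-\theta/q\le1/h+1/L$. Therefore

$$0<\frac{h(1-2L/H)}{L+h}\le\nu\le\frac{2h}L.\tag{4.2}$$

Consider time $t=t_j+L+2+m$, where $0\le m<T$. Let $a_k=\sigma q^k$ and $\Sigma_m=\sum_{k=0}^ma_k^2$. Then

$$\sum_{i=0}^k\theta^{k-i}a_i=a_k\frac{1-(\theta/q)^{k+1}}{1-\theta/q}\ge\frac{a_k-\sigma}{1-\theta/q}.$$

Applying Lemma 2.3(a) to the seed and the ramp, we obtain

$$A_t(j,j)\ge-\sigma^2+\nu\sum_{k=0}^ma_k(a_k-\sigma)\ge-\sigma^2+\nu(\Sigma_m-2q^m),\tag{4.3}$$

where we used $\sigma\sum_{k\le m}a_k\le\sigma^2(L+1)q^m\le2q^m$. Comparing $\Sigma_m$ with an integral gives

$$B_t(j,j)=\delta+\sigma^2+\Sigma_m\ge\delta+\tfrac12\sigma^2L(q^{2m}-1)\ge cq^{2m}.$$

Together with Eq. (4.2), these estimates yield

$$Q_t(j,j)\ge1+\gamma\nu-\frac{\nu(\delta+\sigma^2+2q^m)+\sigma^2}{B_t(j,j)}\ge1+\gamma\nu-\frac{Ch}Lq^{-m}.$$

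The first inequality of Eq. (4.3) also shows that $A_t(j,j)\ge-\sigma^2$, so $Q_t(j,j)\ge\delta/(1+\delta)$. The logarithm is increasing and Lipschitz on $[\delta/(1+\delta),\infty)$, and hence

$$\log Q_t(j,j)\ge\log(1+\gamma\nu)-\frac{Ch}Lq^{-m}.$$

Since $\sum_mq^{-m}\le L+1$, the product of these $T$ diagonal entries is at least $e^{-Ch}(1+\gamma\nu)^T$. Finally, by Eq. (4.2),

$$\log(1+\gamma\nu)\ge\frac{\gamma\nu}{1+\gamma\nu}\ge\frac{\beta(1-2L/H)}{L+2h}=\frac{\kappa\beta}L,$$

and $T\ge\frac12L\log L$. **Q.E.D.**

We next record an estimate that will be used twice. Suppose the scalar sequence $a$ consists of a ramp $\sigma,\sigma q,\ldots,1$, possibly followed immediately by further ones, and is zero elsewhere. The inner sums in Eq. (2.4) vanish before the ramp and are always at most $h$. Since $\alpha q>1$, only terms with $a_m=1$ can be negative. Hence

$$F_t(a)\ge-\frac hH\,\#\{m\le t\mid a_m=a_{m+1}=1\}-h\,\#\{m\le t\mid a_m=1,\ a_{m+1}=0\}.\tag{4.4}$$

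Also, the sum of squares over a complete ramp satisfies

$$L/4\le\Sigma_T\le1+L/2.\tag{4.5}$$

**Lemma 4.2:** We have $Y_1\ge c$, and $Y_{j+1}\ge e^{-Ch}\sqrt L\,X_j$ for $j=1,\ldots,s-1$.

**Proof:** For $t_j\le t\le t_j+L+1$, we have $B_t(j,j)=\delta+\sigma^2$. By Lemma 2.3(b), any product of the entries $Q_t(j,j)$ over distinct times in this range is at least

$$(1+\sigma^2/\delta)^{-(L+2)}\ge e^{-2/\delta}.\tag{4.6}$$

In particular, $Y_1\ge e^{-2/\delta}$.

Now let $j<s$ and $t_{j+1}\le t\le t_{j+1}+L+1$. Up to time $t$, feature $j+1$ is nonzero only at its seed, and the seed is followed by $e_j$. By Eqs. (2.1) and (2.3) with $x=e_j$,

$$Q_t(j+1,j)\ge\frac{\gamma\sigma}{\delta+\sigma^2}\times\begin{cases}\alpha&\text{if }t=t_{j+1},\\ \alpha-\theta&\text{in all cases.}\end{cases}\tag{4.7}$$

By Eq. (4.6),

$$Y_{j+1}\ge e^{-2/\delta}\sum_{t=t_{j+1}}^{t_{j+1}+L+1}Q_t(j+1,j)\,x_t(j).\tag{4.8}$$

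It remains to bound $x_t(j)$. The nonzero values of feature $j$ in the list are a seed, a ramp, and an isolated 1. For $t_{j+1}-1\le t\le t_{j+1}+L+1$, Lemma 2.3(a) and Eqs. (4.4) and (4.5) give

$$A_t(j,j)\ge-\sigma^2-h-1\ge-3h,\qquad L/4\le B_t(j,j)\le\delta+L.$$

Thus

$$Q_t(j,j)\ge\max\Big\{1-\frac{12h}L,\ \frac\delta{\delta+L}\Big\}.\tag{4.9}$$

Suppose first that $h\le\log L$. Then $12h/L\le1/2$, so every $x_t(j)$ in Eq. (4.8) is at least $(1-12h/L)^{L+2}X_j\ge e^{-48h}X_j$. Also, $\alpha-\theta=1/h-1/H\ge1/(2h)$. It follows that

$$Y_{j+1}\ge cL\sigma h^{-1}e^{-48h}X_j\ge e^{-Ch}\sqrt L\,X_j.$$

Suppose next that $h>\log L$. We keep only the first term in Eq. (4.8), and use the first case of Eq. (4.7) and the second bound of Eq. (4.9). This gives

$$Y_{j+1}\ge cL^{-3/2}X_j\ge c\,e^{-2h}\sqrt L\,X_j,$$

which is again of the required form. **Q.E.D.**

**Proposition 4.1:**

(a) We have $x_{sM-1}(s)\ge e^{-Csh}L^{\kappa p}$.

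(b) Suppose the entire feature sequence consists of copies of the list, separated by one or more zero vectors. Then for all $t\ge sM-1$,
$$x_{t+1}(s)\ge(1-\beta\Delta)\,x_t(s),\qquad\text{where }\ \Delta=\frac1H+\frac2N+\frac4{L^2}.$$

**Proof:** (a) Lemmas 4.1 and 4.2 give $X_s\ge e^{-Csh}L^{(\kappa\beta s+s-1)/2}$, and $\kappa\le1$.

(b) Let $k$ be the number of copies of the list whose last entry has occurred by time $t$. In each copy, feature $s$ consists of a seed and a ramp that is followed by $N$ ones. By Lemma 2.3(a) and Eq. (4.4),

$$A_t(s,s)\ge-\frac hHG_t(s,s)-kh-(k+1)\sigma^2.$$

Since $B_t(s,s)\ge G_t(s,s)\ge\max\{kN,L/4\}$ and $\sigma^2\le1/L$, we obtain $A_t(s,s)/B_t(s,s)\ge-h\Delta$. **Q.E.D.**

### Realization by a Markov Chain

Let $n=sM+N$ be the length of the list, and let $\zeta\in(0,1/4]$. The *loop chain* has states $0,1,\ldots,n$. We set $\phi(0)=0$, and let $\phi(1),\ldots,\phi(n)$ be the list. From state 0 the chain moves to state 1 with probability $\zeta/n$, and otherwise stays put. From state 1 it moves deterministically through $2,\ldots,n$ and back to 0.

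Assumptions (a) and (b) hold, $\pi(0)=1/(1+\zeta)$, and the other states have equal steady-state probabilities. From any initial state, the chain is at 0 after $n$ steps with probability at least $1-\zeta$. Its distribution is then within $\zeta$ of $\pi$ in total variation. We take the noise-free costs with $r^*=-e_1$, and $r_0=0$, so that $x_0=e_1$.

An initial stay at state 0 leaves $x_t$ unchanged and contributes nothing to $A_t$ or $G_t$. Hence, if $i_0=0$, Prop. 4.1 applies with probability 1, with time counted from the first visit to state 1. If the chain starts in steady state, it applies with probability at least $1-\zeta$.

When $N=1$, all features take the same nonzero values the same number of times, so $\Phi'D\Phi$ is a multiple of $I$. The magnification of $\|r_t-r^*\|$ then equals the magnification of $\|\Phi r_t-J\|_D$. It is therefore not an effect of badly conditioned features.

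With noisy costs, even the choice $r_0=r^*$ gives no protection. Replace state 2, whose feature vector is 0, by two equally likely copies, entered at costs $+1$ and $-1$, and make all other costs 0. Then $r^*=0$, and $b_t=\pm\sigma e_1$ during the first passage through the list. Starting from $r_0=0$, the vectors $\pm r_t$ are nonnegative and satisfy $\pm r_{t+1}\ge Q_t(\pm r_t)$. By Eq. (4.6), $\pm r_{L+2}(1)\ge cL\sigma\ge c$. The proof of Prop. 4.1(a) needs only these facts, so its bound also holds for $\|r_{sM-1}-r^*\|$.

## 5. OVERSHOOT AND SETTLING TIME

We are now ready to prove the main result.

**Proposition 5.1:**

(a) For $H\ge H_0$, $s\ge1$, and $\lambda\in[0,1]$, we have
$$H^{csh}\le W\le e^{Csh}H^p.$$

(b) As $\rho\to1$, we have, uniformly in $s$, $\alpha$, and $\lambda$,
$$\frac{\log W}{p\log H}\to1,\qquad\frac{S}{(p/\beta)H\log H}\to1.$$

For every $\zeta\in(0,1/4]$, each lower bound is attained with probability at least $1-\zeta$ on a noise-free problem started in steady state. For the bounds on $W$, this problem can be chosen so that $\Phi'D\Phi$ is a multiple of $I$.

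**Proof:** (a) The upper bound follows from Prop. 3.1 with $\eta=1$. For the lower bound, use the loop chain with $L=\lfloor H/4\rfloor$ and $N=1$. Since $h\le H\le5L$, we have $\kappa\ge1/22$. By Prop. 4.1(a),

$$\log W\ge sh\Big(\frac\gamma{44}\log L-C\Big),$$

which is at least $csh\log H$ for $H\ge H_0$.

(b) The condition $\rho\to1$ means that $h/H\to0$, and it implies $H\to\infty$. Since $p\ge\gamma sh/2$, any term $Csh$ is $o(p\log H)$, uniformly in $s$. The upper bound on $W$ thus follows from (a).

For the upper bound on $S$, apply Prop. 3.1 with $\eta=1/\log H$. For $k\ge\tau$, we have $\omega_k/(\delta+\omega_k)\ge\log H/(1+\log H)$. Hence, if $t\ge\tau$ and $\|x_t\|>\|x_0\|$,

$$\big(1-o(1)\big)\frac\beta H(t-\tau)\le p\log(H\log H)+Csh=\big(1+o(1)\big)p\log H.$$

For the lower bounds, take

$$L=\big\lceil\max\{\sqrt{hH},\ H/\log H\}\big\rceil.$$

Then $L/H\to0$, $h/L\to0$, and $\log L/\log H\to1$. Thus $\kappa\to1$, and for any $N$, Prop. 4.1(a) gives

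$$\log x_{sM-1}(s)\ge\big(1-o(1)\big)p\log H.$$

With $N=1$, this proves the assertion on $W$.

Now take $N=\lceil H\log H\rceil$, so that $H\Delta\to1$ and $\beta\Delta\to0$. By Eq. (4.5), $G_{sM-1}\succeq(L/4)I$, so $\tau\le sM-1$ for large $H$. By Prop. 4.1(b), $x_t(s)$ exceeds $1=\|x_0\|$ for at least

$$\frac{(1-o(1))\,p\log H}{-\log(1-\beta\Delta)}=\big(1-o(1)\big)\frac p\beta H\log H$$

iterations after time $sM-1$. **Q.E.D.**

The endpoint $2/(1+\rho)$ of the stepsize range in [BBN03] tends to 1 as $\rho\to1$. Part (b) therefore covers every fixed stepsize that remains in that range.

### Relation with LSTD and with the Mixing Time

A shorter ramp changes $\log W$ only by a constant factor, and it shows that the transient can far outlast the mixing of the chain.

**Proposition 5.2:** Let $H\ge H_0$, $h\le\sqrt H$, and $s\ge1$. There is a noise-free problem on a loop chain with $n\le C(H+s\sqrt H\log H)$ for which the following holds with probability 1 when $i_0=0$ and $r_0=0$. At the end of the first passage through the list, the LSTD estimate equals $r^*$. For each of the next $csH\log H$ iterations, λ-LSPE satisfies

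$$\|r_t-r^*\|\ge H^{csh}\|r_0-r^*\|.$$

**Proof:** Take $L=\lceil\sqrt H\rceil$ and $N=\lceil H\rceil$. Then $n$ is as stated, $\kappa\ge1/6$, $\Delta\le7/H$, and $\beta\Delta\le1/2$. By Prop. 4.1, there is a constant $c_1>0$ such that

$$\log x_{sM-1+k}(s)\ge c_1sh\log H-14hk/H,\qquad\forall\ k\ge0.$$

The right side is at least $\frac12c_1sh\log H$ for $k\le c_1sH(\log H)/28$. The first passage ends at $k=N\le2H$, so the assertion on λ-LSPE follows.

At the last time $t$ of the first passage, $\phi_{t+1}=0$ and $G_t$ is positive definite. By Eq. (2.2), the Cauchy–Schwarz inequality, and Lemma 2.1, we have $x'A_tx\le-(1-\rho)\|x\|_{G_t}^2$ for all $x$. Thus $A_t$ is invertible, and $b_t=-A_tr^*$ gives $-A_t^{-1}b_t=r^*$. **Q.E.D.**

For the expected error, the mixing time need not grow with $s$ at all.

**Proposition 5.3:** Let $\lambda<1$. There is an integer $M$, depending only on $\lambda$, $\gamma$, and $\delta$, such that for all $H\ge4M$ and $s\ge1$ there is a noise-free problem with the following properties:

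(a) It has $sM+1$ states, and $\Phi'D\Phi=\chi I$ with $\chi\ge1/(sM)$.

(b) From any initial state, the distribution after $k$ steps is within $e^{-k/M}$ of $\pi$ in total variation.

(c) We have $\|r^*\|=1$, and if the chain starts in steady state and $r_0=0$, then
$$E\big[\|r_{sM-1}-r^*\|\big]\ge2^s/M.$$

**Proof:** Take $N=1$ and $L\ge\max\{200,1/(1-\lambda)\}$, and let $M$ be the block length. For $H\ge4M$, we have $\kappa\ge1/6$, so the bound of Prop. 4.1(a) is at least $(e^{-C}L^{\gamma/12})^{sh}$. Fix $L$ so large that $e^{-C}L^{\gamma/12}\ge16$. The bound is then at least $16^s$.

Assign the list to states $1,\ldots,n$, where $n=sM+1$, and use the noise-free costs with $r^*=-e_1$. At each step, let the chain jump to a uniformly chosen state with probability $1/M$, and otherwise advance cyclically. Then $\pi$ is uniform and (b) holds. Part (a) follows from Eq. (4.5).

The chain starts at state 1 and follows the list through time $sM-1$ with probability at least

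$$n^{-1}(1-1/M)^{sM}\ge4^{-s}/n\ge8^{-s}/M.$$

On this event the error is at least $16^s$, which proves (c). **Q.E.D.**

Consequently, there is no bound on the mean squared error of constant-stepsize λ-LSPE that holds at all times and is polynomial in $s$, $H$, the number of states, the mixing time, and $\|(\Phi'D\Phi)^{-1}\|$.

## 6. COMPARISON WITH TD(0) AND A MODIFIED METHOD

Large overshoot is not common to all temporal difference methods. For TD(0) this follows from a potential argument in the spirit of Schapire and Warmuth [ScW96]. With a constant stepsize $\bar\gamma\le1/(2\sqrt H)$, the difference of two runs satisfies

$$x_{t+1}=x_t+\bar\gamma\phi_td_t,\qquad d_t=\alpha\bar v_t-v_t,\qquad v_t=\phi_t'x_t,\qquad\bar v_t=\phi_{t+1}'x_t.$$

Since $2v_td_t=\alpha^2\bar v_t^2-v_t^2-d_t^2$, we have

$$\|x_{t+1}\|^2\le\|x_t\|^2+\bar\gamma\big(\alpha^2\bar v_t^2-v_t^2-(1-\bar\gamma)d_t^2\big).$$

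Also, $|\bar v_t|\le|v_{t+1}|+\bar\gamma|d_t|$ implies $\alpha^2\bar v_t^2\le v_{t+1}^2+H\bar\gamma^2d_t^2$. Because $H\bar\gamma^2\le1-\bar\gamma$, the quantity $\|x_t\|^2-\bar\gamma v_t^2$ is nonincreasing. The overshoot of TD(0) with such a stepsize is therefore at most $\sqrt2$. For 0-LSPE with $\gamma=1$ and fixed $s$, it is $H^{s-1/2+o(1)}$.

The proof of Prop. 3.1 identifies two sources of growth in λ-LSPE. One is the end term of Lemma 2.1, and the other is the change of norm from $B_{t-1}$ to $B_t$. Both are removed in the iteration

$$r_{t+1}=B_{t+1}^{-1}(R_tr_t+b_t),\qquad R_t=G_t+A_t-\alpha z_t\phi_{t+1}'.\tag{6.1}$$

It uses the same data as Eq. (1.1), and $O(s^2)$ operations per step. Each of the two changes has a precedent. A zero terminal value is used in the pathwise LSTD method of Lazaric, Ghavamzadeh, and Munos [LGM12]. The next feature vector enters the Gram matrix in the regression methods of Vovk [Vov01], and Azoury and Warmuth [AzW01].

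**Proposition 6.1:** Consider iteration (6.1).

(a) On every trajectory, the difference of two runs satisfies $\|x_{t+1}\|_{B_{t+1}}\le\rho\|x_t\|_{B_t}$. In particular, $\|x_t\|\le\sqrt{1+1/\delta}\,\rho^t\|x_0\|$.

(b) If $|g(i,j)|\le g_{\max}$ for all $i,j$, then on every trajectory,
$$\|r_t\|_{B_t}\le\rho^t\|r_0\|_{B_0}+Hg_{\max}\sqrt t.$$

(c) If $\bar r_t$ is generated by λ-LSPE with $\gamma=1$ on the same trajectory, then with probability 1, $r_t-\bar r_t=O(1/t)$ and $r_t\to r^*$.

**Proof:** As in the proof of Lemma 2.2, for any scalars $u_0,\ldots,u_t$,

$$\Big\|B_{t+1}^{-1}\sum_{m=0}^t\phi_mu_m\Big\|_{B_{t+1}}^2\le\sum_{m=0}^tu_m^2.\tag{6.2}$$

(a) We have $R_tx=\sum_{m\le t}\phi_mu_m$, where $u$ is given by Eq. (2.1) with $v_m=\phi_m'x$ for $m\le t$ and $v_{t+1}=0$. By Lemma 2.1 and Eq. (6.2), $\|B_{t+1}^{-1}R_tx\|_{B_{t+1}}\le\rho\|x\|_{G_t}\le\rho\|x\|_{B_t}$. The second assertion follows from $B_t\succeq\delta I$ and $B_0\preceq(1+\delta)I$.

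(b) We have $b_t=\sum_{m\le t}\phi_mu_m$ with $u_m=\sum_{k=m}^t\theta^{k-m}g(i_k,i_{k+1})$, so $|u_m|\le hg_{\max}$. By Eq. (6.2) and the proof of (a),

$$\|r_{t+1}\|_{B_{t+1}}\le\rho\|r_t\|_{B_t}+hg_{\max}\sqrt{t+1}.$$

We iterate this inequality and use $h/(1-\rho)=H$.

(c) By the results of [NeB03] and [BBN03] quoted in Section 1, with probability 1, $A_t/t$ and $b_t/t$ converge, $B_t/t$ has a positive definite limit, and $\bar r_t\to r^*$. The matrices $B_{t+1}-B_t$ and $R_t-(B_t+A_t)$ are bounded. Therefore

$$\bar r_{t+1}=B_t^{-1}\big((B_t+A_t)\bar r_t+b_t\big)=B_{t+1}^{-1}(R_t\bar r_t+b_t)+O(1/t).$$

By the proof of (a),

$$\|r_{t+1}-\bar r_{t+1}\|_{B_{t+1}}\le\rho\|r_t-\bar r_t\|_{B_t}+O(t^{-1/2}).$$

Hence $\|r_t-\bar r_t\|_{B_t}=O(t^{-1/2})$, and so $\|r_t-\bar r_t\|=O(1/t)$. **Q.E.D.**

The modification has a price. On a noise-free problem, $r^*$ is in general no longer a fixed point of each iteration, so an error of order $1/t$ may remain. In return, the modulus $\rho$ holds from the first iteration, whereas for λ-LSPE it holds only in the limit.
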